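# Exchanging excitation signals for fixed modules in generic identifiability of linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known modules can reduce the number of excitation signals that a linear dynamic network needs for generic identifiability. We ask for the rate of exchange when the user may install such modules, as scalar controllers. We consider fully measured networks with strictly proper modules of unknown order and at most $d$ parametrized transfer functions entering each node. If $\rho$ signals are needed without new modules, then exactly $\rho-k$ new modules are needed with $k$ signals, for every $k$ with $\lfloor (d+1)^2/4\rfloor\le k\le\rho$. This threshold does not depend on the size of the network or on the values of its fixed modules, and it cannot be lowered for any $d$. If the noise has rank at least $d$, all excitation can be replaced by at most $\rho+d^2/4+O(d^{3/2})$ modules, and the term $d^2/4$ is best possible. The proofs are constructive, and the new modules are unit delays with arbitrarily small gains.

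## I. Introduction

In data-driven modeling of interconnected systems, the modules of a network can be recovered only if enough independent external signals are present. For linear dynamic networks with known topology, this requirement is expressed by rank conditions on the network transfer matrix [1]. When identifiability is required for almost all models only, the rank conditions translate into conditions on vertex-disjoint paths [2]–[4].

The corresponding design problem is to choose the nodes that are excited. Cheng, Shi and Van den Hof [5] approach it by covering the network graph with pseudotrees. Dreef et al. [6] extend this method to networks with known, or fixed, modules, using single-source identifiable multi-rooted graphs (SIMUGs). They show that fixed modules can save excitation signals, and their standard example of a fixed module is a controller designed by the user.

In these works the fixed modules are given. A user who designs controllers can, however, also install new ones. This leads to the question of this paper: *how many excitation signals is one additional fixed module worth?*

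It is worth at most one, since the node that it drives could be excited instead. One might expect it to be worth less. A controller only passes on a signal that is already present, and a node with $d$ unknown incoming modules needs $d$ independent regressors. Indeed, if no loops may be created, a single signal can cost $d$ modules (Proposition 2).

We show that with feedback the rate is exactly one for one, until only

$$\tau:=\lfloor (d+1)^2/4\rfloor$$

signals remain. Here $d$ is the largest number of parametrized transfer functions entering a node, all nodes are measured, and modules are strictly proper and of unknown order. The threshold $\tau$ is sharp. Below it, we determine the worst-case number of modules exactly down to about $d^{3/2}/2$ signals, and within $10d^{3/2}$ down to $d$ signals. If the noise has rank at least $d$, no excitation signal needs to remain. The structural rank assumption on the fixed modules made in [4], [6] is not required.

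The idea that feedback can stand in for inputs is classical. Heymann's lemma [7] reduces multi-input to single-input controllability by state feedback, and edge addition for structural controllability is studied in [8], [9]. In closed-loop identification, excitation can be avoided by switching between controllers [10], or by using a controller that is sufficiently complex relative to the model [11]. Here there is a single experiment, no bound on the model order, and one rank condition for every node, all of which have to be preserved simultaneously. Recent work tests identifiability with known modules [12] and designs feedback to prevent identification [13]. We are not aware of earlier bounds on the number of modules that must be added to obtain network identifiability.

Section II fixes the setting, and Section III gives a motivating example and states the problem. The exchange result is proved in Section IV and turned into an allocation algorithm in Section V. Section VI treats sharpness, and Section VII contains an example.

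*Nomenclature:* $\mathbb R(q)$ is the field of real rational functions in the forward shift $q$. The submatrix of $A$ with rows $\mathcal X$ and columns $\mathcal Y$ is $A_{\mathcal X\mathcal Y}$, and $A_{i\star}$ and $A_{\star i}$ are its $i$-th row and column. We write $x^+=\max\{x,0\}$.

## II. Preliminaries

### A. Dynamic network setup

We consider the network

$$w=G(q)w+H(q)e+Rr \tag{1}$$

with measured nodes $\mathcal V=\{1,\dots,L\}$ and white noise $e$ of dimension $p\ge0$ with positive definite covariance. Each node $u$ in a set $\mathcal R\subseteq\mathcal V$ receives its own excitation signal $r_u$. Thus $R$ consists of the columns of the identity matrix indexed by $\mathcal R$.

**Definition 1 (Network model).** A network model is a pair $(G,H)$ of rational matrices such that

- $G$ is strictly proper and stable, and $(I-G)^{-1}$ is stable;
- $H$ is proper and stable, with a stable left inverse and a monic $p\times p$ submatrix.

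In a model set $\mathcal M=\{(G(\theta),H(\theta)):\theta\in\Theta\}$, every entry is either fixed, possibly to zero, or parametrized. The diagonal of $G$ is fixed. It is normally zero, but we allow known nonzero entries, so that a controller may act on the node that it measures. Section V-C shows that this freedom is not needed under the assumptions of [6].

The following assumption is in force throughout.

**Assumption 1.**

1. Each parametrized entry has its own parameter vector, which ranges over a connected open set, and $\Theta$ is the product of these sets. The entry takes more than one value, and its coefficients are analytic in the parameters.
2. $\sup_{\theta\in\Theta}\|(I-G(\theta))^{-1}\|_\infty<\infty$.

The second part serves only to keep the network stable when small modules are added.

**Definition 2 (Generic identifiability).** Let $T=(I-G)^{-1}[H\ \ R]$. The set $\mathcal M$ is generically identifiable with $\mathcal R$ if, for almost all $\theta$, no network model other than $(G(\theta),H(\theta))$ has the same fixed entries and the same $T$.

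As in [1], [2], [5], the order of the competing model is unrestricted. Our constructions therefore also give identifiability within $\mathcal M$ itself. Our lower bounds refer to Definition 2.

### B. Graph representation and rank condition

Let $\mathcal S$ be the set of all external signals, noise and excitation, regarded as additional vertices. The extended graph on $\mathcal V\cup\mathcal S$ has an edge $(i,j)$ for every nonzero entry $A_{ji}$ of

$$A=\begin{bmatrix}G&[H\ \ R]\\0&0\end{bmatrix}.$$

For $j\in\mathcal V$, let $\mathcal P_j$ be the set of vertices $i$ for which $A_{ji}$ is parametrized, and let

$$d:=\max_j|\mathcal P_j|\ge1 .$$

Replace each parametrized entry by its own indeterminate, and let $\mathbb K$ be the field generated by these indeterminates over $\mathbb R(q)$. Define

$$Z=(I-A)^{-1}=\begin{bmatrix}(I-G)^{-1}&T\\0&I\end{bmatrix},\qquad t_v=Z_{v\mathcal S}.$$

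For a node $v$, the row $t_v$ is a row of $T$. For an external signal it is a unit row. Substituting any model of $\mathcal M$ and letting $q\to\infty$ makes $Z$ unit triangular. Hence

$$Z_{\mathcal Y\mathcal Y}\text{ is nonsingular for every }\mathcal Y\subseteq\mathcal V\cup\mathcal S. \tag{2}$$

The next lemma is the rank condition of [1, Th. 2] and [5, Prop. 1] in this notation.

**Lemma 1.** $\mathcal M$ is generically identifiable with $\mathcal R$ if and only if, for every $j$, the rows $t_i$, $i\in\mathcal P_j$, are linearly independent over $\mathbb K$.

*Proof.* A model $(G',H')$ has the same $T$ as $(G,H)$ exactly when $(G'-G)T+[H'-H\ \ 0]=0$. Row $j$ of this equation reads $\sum_{i\in\mathcal P_j}\delta_it_i(\theta)=0$, where the $\delta_i$ are the changes in the parametrized entries. Independence at $\theta$ thus implies uniqueness.

Conversely, a dependency at $\theta$ can be scaled so that the $\delta_i$ are small polynomials in $q^{-1}$ without constant term. Adding them to row $j$ gives a second network model with the same $T$.

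It remains to compare independence at $\theta$ with independence over $\mathbb K$. A minor of $Z$ that is zero in $\mathbb K$ vanishes at every $\theta$. By Jacobi's identity, every minor of $Z$ is, up to sign, a minor of $I-A$ divided by $\det(I-A)$. The numerator is affine in each indeterminate, and each parametrized entry takes at least two values. A nonzero numerator is therefore nonzero at some $\theta$, and by analyticity at almost all $\theta$. ∎

Let $b_{\mathcal S\to\mathcal P_j}$ be the maximum number of vertex-disjoint paths from $\mathcal S$ to $\mathcal P_j$. The rank condition always implies the path condition

$$b_{\mathcal S\to\mathcal P_j}=|\mathcal P_j|\quad\text{for all }j. \tag{3}$$

The converse holds under the *structural rank assumption*: every submatrix of $[G-I\ \ H\ \ R]$ that does not depend on $\theta$ has the largest rank allowed by its zero pattern [4], [6, Lemma 1]. In particular, it holds for noise-free networks in which all modules are parametrized.

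## III. Motivating example & Problem statement

Consider a noise-free network with sources $u_1,\dots,u_n$. For each pair $i<j$ there is a node $x_{ij}$ with parametrized modules from $u_i$ and $u_j$. Here $d=2$, and all $n$ sources have to be excited.

Now install a fixed module from $x_{1i}$ to $u_{i+1}$ for $i=2,\dots,n-1$, and excite only $u_1$ and $u_2$. This creates the path

$$u_2\to x_{12}\to u_3\to x_{13}\to\cdots\to u_n .$$

The pair $\{u_1,u_j\}$ is reached by this path and the trivial path at $u_1$. For $2\le i<j$, the pair $\{u_i,u_j\}$ is reached by the part of this path up to $u_i$ and by $u_1\to x_{1,j-1}\to u_j$. Thus (3) holds, and $n-2$ modules have replaced $n-2$ signals.

The placement matters. Feeding $u_3$ and $u_4$ from the same node, for instance, makes their signals proportional. Moreover, a SIMUG covering does not detect the saving. In such a covering, all outgoing edges of a node belong to one SIMUG, while two parametrized edges into a node belong to different ones [6]. At least $n$ SIMUGs are therefore needed, whichever modules are added.

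**Definition 3 (Link).** A link from node $x$ to node $u$ adds a term $C_{ux}(q)w_x$ to the equation of $w_u$, where $C_{ux}$ is known, strictly proper and stable. We allow $x=u$, and we allow a link in parallel with an existing module.

A set of links replaces $G$ by $G+C$ and leaves the sets $\mathcal P_j$ unchanged. We require that the result is again a model set satisfying Assumption 1. By the small-gain theorem, this holds whenever $\|C\|_\infty$ is small enough.

Let $\rho$ be the smallest number of excitation signals that makes $\mathcal M$ generically identifiable without links. It is finite, since $\mathcal R=\mathcal V$ suffices by (2). Let $\mu(k)$ be the smallest number of links that gives generic identifiability with at most $k$ excitation signals, where links and signals may be placed anywhere. The problem is to determine $\mu(k)$.

**Lemma 2.** $\mu(k)\ge\rho-k$. If $k+p<d$, then $\mu(k)=\infty$.

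*Proof.* The second claim holds because $d$ rows of length at most $k+p$ have to be independent.

For the first, let $T'$ be the transfer matrix with links $C$ and excitation set $\mathcal R$. Then

$$(I-G)T'=[H\ \ R]+CT'.$$

Let $\tilde{\mathcal R}$ consist of $\mathcal R$ and all nodes that receive a link. The right-hand side equals $[H\ \ \tilde R]N$ for a matrix $N$ whose first $p$ rows are $[I\ \ 0]$. Hence $t_i'=\tilde t_iN$ for every node or noise signal $i$, where $\tilde t_i$ refers to the network without links, excited at $\tilde{\mathcal R}$. If the rows $t'_i$, $i\in\mathcal P_j$, are independent, then so are the rows $\tilde t_i$. Identifiability with the links thus implies $|\tilde{\mathcal R}|\ge\rho$. ∎

## IV. Signal exchange

In this section $\mathcal M$ is generically identifiable with $\mathcal R$.

**Definition 4 (Exchangeability).** The signal $r_u$ is exchangeable for $h$ links if generic identifiability is preserved when $r_u$ is removed and at most $h$ suitable links into $u$ are added.

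**Definition 5 (Regressor space).** The regressor space of node $j$ is

$$\mathcal F_j=\operatorname{span}_{\mathbb K}\{t_i:i\in\mathcal P_j\}.$$

We say that $\mathcal F_j$ *covers* a vertex $v$ if $t_v\in\mathcal F_j$, and that it covers a set if it covers each of its elements.

**Lemma 3.** Let $u\in\mathcal R$ and $\mathcal X\subseteq\mathcal V$, and suppose that no $\mathcal F_j$ covers $\{r_u\}\cup\mathcal X$. Then $r_u$ can be exchanged for the links $c_xq^{-1}$ from $x\in\mathcal X$ to $u$, for almost all sufficiently small $c\in\mathbb R^{\mathcal X}$.

*Proof.* Put

$$\nu(c)=t_{r_u}-q^{-1}\sum_{x\in\mathcal X}c_xt_x.$$

Its entry at $r_u$ is nonzero, since for every model it tends to $1$ as $q\to\infty$. Let $N$ be the $\mathcal S\times(\mathcal S\setminus\{r_u\})$ matrix whose rows other than $r_u$ form the identity, and whose remaining row is determined by $\nu(c)N=0$. The left kernel of $N$ is spanned by $\nu(c)$.

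Row $r_u$ of $N$ equals $q^{-1}\sum_xc_xt_xN$. Multiplying $(I-G)T=[H\ \ R]$ by $N$ therefore gives

$$(I-G-C)\,TN=[H\ \ R'],$$

where $R'$ is $R$ without the column of $r_u$. So the rows of the new network are $t_iN$. The rows with $i\in\mathcal P_j$ remain independent if and only if $\nu(c)\notin\mathcal F_j$.

The set $\{c:\nu(c)\in\mathcal F_j\}$ is empty or an affine subspace of $\mathbb R^{\mathcal X}$. It is the whole space only if $\mathcal F_j$ covers $\{r_u\}\cup\mathcal X$. The excluded gains thus form a null set. ∎

To apply Lemma 3 we need a small set that no regressor space covers. A direct count fails, since a space of dimension $d$ can cover arbitrarily many nodes. The next lemma restricts how this can happen.

**Lemma 4.** Let $\mathcal Y\subseteq\mathcal V\cup\mathcal S$. If the rows $t_v$, $v\in\mathcal Y$, are linearly dependent, then some node $x\in\mathcal Y\cap\mathcal V$ satisfies

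$$\mathcal F_x\subseteq\operatorname{span}_{\mathbb K}\{t_v:v\in\mathcal Y\}.$$

*Proof.* Let $\sum_{v\in\mathcal Y}y_vt_v=0$ with $y\ne0$, and put $\lambda=\sum_{v\in\mathcal Y}y_vZ_{v\star}$. By (2), $\lambda_x\ne0$ for some $x\in\mathcal Y$. The entries of $\lambda$ indexed by $\mathcal S$ vanish, so $x$ is a node.

Let $i\in\mathcal P_x$, and let $\partial$ denote differentiation in $\mathbb K$ with respect to the indeterminate $A_{xi}$. Then $\partial Z=Z(\partial A)Z=Z_{\star x}Z_{i\star}$, so $\partial t_v=Z_{vx}t_i$. Differentiating the dependency gives

$$\sum_{v\in\mathcal Y}(\partial y_v)\,t_v+\lambda_xt_i=0 .$$

Hence $t_i$ lies in the stated span for every $i\in\mathcal P_x$. ∎

Consider the distinct regressor spaces that are maximal under inclusion. For each of them choose one node whose regressor space it is, and call the set of chosen nodes $\mathcal J$. The condition of Lemma 3 needs to be checked for $j\in\mathcal J$ only.

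**Lemma 5.** Let $j\in\mathcal J$. If $\mathcal F_j$ covers $\alpha$ excitation signals and $\beta$ nodes of $\mathcal J$, then $\alpha+\beta\le d+1$. In particular, $\alpha\beta\le\tau$.

*Proof.* Let $\mathcal Y$ consist of these signals and nodes, with $j$ omitted. If their rows were dependent, Lemma 4 would give a node $x\in\mathcal J\setminus\{j\}$ with $\mathcal F_x\subseteq\mathcal F_j$. This contradicts the choice of $\mathcal J$. Hence $\alpha+\beta-1\le|\mathcal Y|\le\dim\mathcal F_j\le d$. ∎

We now use $\mathcal J$ both as the list of spaces to be avoided and as the list of nodes from which a link may start. Its size then cancels from the count, which is why the result does not depend on $L$.

**Theorem 1.** Let $\mathcal M$ satisfy Assumption 1 and be generically identifiable with $\mathcal R$. Let $\mathcal W\subseteq\mathcal R$ have $n\ge1$ elements.

1. If $h\ge1$ is an integer with $n^h>\tau d^{h-1}$, then some $r_u$ with $u\in\mathcal W$ is exchangeable for $h$ links. In particular, among any $\tau+1$ excitation signals, one is exchangeable for a single link.
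2. If $p\ge d$ or $|\mathcal R\setminus\mathcal W|\ge d$, then some $r_u$ with $u\in\mathcal W$ is exchangeable for $\min\{d,\ 1+2d/\sqrt n\}$ links.

In both cases the links can be unit delays with arbitrarily small gains.

*Proof.* For $j\in\mathcal J$, let $\alpha_j$ be the number of signals $r_u$, $u\in\mathcal W$, covered by $\mathcal F_j$. Let $\beta_j$ be the number of nodes of $\mathcal J$ that it covers.

*Part 1.* The rows $t_x$, $x\in\mathcal W$, are independent, since their columns belonging to the signals of $\mathcal W$ form $Z_{\mathcal W\mathcal W}$. So each $\mathcal F_j$ covers at most $d$ nodes of $\mathcal W$.

Draw $u\in\mathcal W$, $x_1\in\mathcal J$ and $x_2,\dots,x_h\in\mathcal W$ independently and uniformly. By Lemma 5, the expected number of $j\in\mathcal J$ for which $\mathcal F_j$ covers $\{r_u,x_1,\dots,x_h\}$ is at most

$$\sum_{j\in\mathcal J}\frac{\alpha_j}{n}\,\frac{\beta_j}{|\mathcal J|}\Big(\frac dn\Big)^{h-1}\le\frac{\tau d^{h-1}}{n^h}<1 .$$

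For some outcome there is no such $j$, and Lemma 3 applies.

*Part 2.* There is a set $\mathcal S_0$ of $d$ external signals, none of them an excitation signal of $\mathcal W$, whose columns in $[H\ \ R]$ are independent. Choose a set $\mathcal B$ of $d$ nodes such that $T_{\mathcal B\mathcal S_0}$ is nonsingular. The rows $t_x$, $x\in\mathcal B$, and $t_{r_u}$, $u\in\mathcal W$, are jointly independent. So $\mathcal F_j$ covers at most $d-\alpha_j$ nodes of $\mathcal B$.

In particular, a space that covers some $r_u$ with $u\in\mathcal W$ misses a node of $\mathcal B$. Lemma 3 with $\mathcal X=\mathcal B$ gives the bound $d$.

For the other bound, put $g=\lceil d/\sqrt n\rceil$. Draw $u$ and $x_1$ as before, and draw $x_2,\dots,x_g$ from $\mathcal B$. The expected number of $j\in\mathcal J$ for which $\mathcal F_j$ covers $\{r_u,x_1,\dots,x_g\}$ is at most

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\frac{\alpha_j\beta_j}{n}\Big(1-\frac{\alpha_j}d\Big)^{g-1}\le\frac{d^2}{gn}\le\frac d{\sqrt n}.$$

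Here we used that $\beta_j\le d$ when $\alpha_j\ge1$, and that $g\xi(1-\xi)^{g-1}\le1$ for $\xi\in[0,1]$.

Fix an outcome with at most $d/\sqrt n$ such spaces. For each of them, add a node of $\mathcal B$ that it misses. The resulting set of at most $g+d/\sqrt n\le1+2d/\sqrt n$ nodes satisfies the condition of Lemma 3. ∎

## V. Allocation algorithm

### A. Exchange procedure

An exchange produces a model set that satisfies Assumption 1 and has the same $d$. Since Theorem 1 puts no condition on the values of the fixed modules, it can be applied again.

The procedure starts from any allocation that gives generic identifiability, such as the one produced in [6]. It repeats the following steps until the desired number of signals remains.

1. Determine which vertices are covered by each $\mathcal F_j$. This takes at most $3L^2$ rank tests.
2. Select $u$ and $\mathcal X$ as in Theorem 1.
3. Remove $r_u$ and add the links of Lemma 3.

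For a single link, step 2 is a search over the pairs $(u,x)$. For several links, the random draws can be fixed one at a time without increasing the conditional expectation. These expectations, and the set $\mathcal J$, can be computed from the table of step 1.

### B. Number of links

**Theorem 2.** Let $\mathcal M$ satisfy Assumption 1, and let $0\le k\le\rho$.

1. If $k\ge\tau$, then $\mu(k)=\rho-k$.
2. If $(k+1)^2>\tau d$, then $\mu(k)\le\rho-k+(\tau-k)^+$.
3. If $k\ge d$ or $p\ge d$, then $\mu(k)\le\rho-k+(\tau-k)^++10d^{3/2}$.

In particular, if $p\ge d$, then

$$\rho\le\mu(0)\le\rho+\tau+10d^{3/2}. \tag{4}$$

*Proof.* Start from an allocation with $\rho$ signals.

*Parts 1 and 2.* Apply Theorem 1.1 with $\mathcal W=\mathcal R$, successively for $n=\rho,\dots,k+1$. A step with $n>\tau$ costs at most one link. Together with Lemma 2, this proves part 1. Under the hypothesis of part 2, every other step costs at most two links, and there are at most $(\tau-k)^+$ such steps.

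*Part 3.* Put $\tau_h=d(\tau/d)^{1/h}$. Since $d\le\tau\le d^2$, this sequence is nonincreasing, with $\tau_1=\tau$ and $\tau_h\le d^{1+1/h}$. By Theorem 1.1, a step with $n>d$ costs at most $1+|\{h\ge1:n\le\tau_h\}|$ links. Call the cost of a step minus one its excess.

Let $\ell\ge2d$ be an integer. Then $\tau_h>\ell$ requires $h<\log_2d$. The total excess of the steps with $n>\ell$ is therefore at most

$$\sum_{h\ge1}(\tau_h-\ell)^+\le(\tau-\ell)^++d^{3/2}+d^{4/3}\log_2d\le(\tau-\ell)^++4.2\,d^{3/2}, \tag{5}$$

where we used $\log_2d\le3.2\,d^{1/6}$.

If $k\ge2d$, take $\mathcal W=\mathcal R$ and use (5) with $\ell=k$.

If $k<2d$, set $k$ signals aside and let $\mathcal W$ consist of the other excited nodes, so that $n=\rho-k,\dots,1$. For the steps with $n>2d$, use (5) with $\ell=2d$. For the others, Theorem 1.2 applies and gives a total excess of at most

$$\sum_{n=1}^{2d}\frac{2d}{\sqrt n}\le4d\sqrt{2d}\le5.7\,d^{3/2}.$$

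Since $(\tau-2d)^+\le(\tau-k)^+$, the claim follows. ∎

If the procedure starts from $K\ge\rho$ signals, the same upper bounds hold with $K$ in place of $\rho$.

For $d=1,\dots,5$ the threshold $\tau$ equals $1,2,4,6,9$. For $d\le4$, part 2 applies to every $k\ge d$. For small $d$, direct use of Theorem 1 improves on (4). For example, if $d=2$ and $p\ge2$, then $\rho\le\mu(0)\le\rho+2$, wherever the noise enters.

### C. Graph implementation

Under the structural rank assumption, the rank tests of step 1 are counts of vertex-disjoint paths [3], [4]. The links can then be taken to be new edges between distinct nodes, as follows.

After an exchange, (3) holds. Self-loops and parallel links do not contribute to (3), so we delete them. For almost all gains of the remaining links, the structural rank assumption still holds. To see this, take a square submatrix that does not depend on $\theta$ and has full structural rank, and choose a perfect matching in its pattern. In the determinant, consider the product of the gains on this matching. Up to sign and a power of $q$, its coefficient is a structurally nonsingular minor of the original matrix, which is nonzero by assumption.

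Hence (3) again implies generic identifiability. In the setting of [6], the link locations are thus found from the graph alone, by polynomially many maximum-flow computations.

## VI. Sharpness of the bounds

In the networks below, Assumption 1 is met by taking all modules to be unit delays with gains in a small interval. A *source* is a node without incoming modules before links are added.

For $d\le2$ we have $\tau=d$, and Lemma 2 shows that the threshold cannot be lowered in noise-free networks. The next theorem treats $d\ge3$. It shows that the threshold in Theorem 2.1 cannot be lowered and that the bound in Theorem 2.2 is attained.

**Theorem 3.** For all $d\ge3$ and $n\ge\tau$, there is a noise-free network with only parametrized modules, maximum in-degree $d$ and $\rho=n$, such that

$$\mu(k)\ge\rho-k+(\tau-k)^+\qquad\text{for }0\le k\le\rho .$$

There is also a network with $p=d$ and $\mu(0)\ge\rho+\tau-d$.

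*Proof.* Let $\alpha=\lceil(d+1)/2\rceil$ and $\beta=\lfloor(d+1)/2\rfloor$, and take a set $\mathcal O$ of $\alpha\beta=\tau$ sources. For every partition of $\mathcal O$ into $\beta$ blocks of size $\alpha$, add a *cluster* of $\beta$ nodes, one for each block. The in-neighbors of a cluster node are the sources in its block and the other nodes of its cluster, so there are $d$ of them. Finally, add $n-\tau$ isolated edges, each from a new source to a new sink.

Without links, all $n$ sources must be excited, since an unexcited source has a zero row. This also suffices. For a cluster node $x$, the sources in $\mathcal P_x$ are reached directly, and every other node of the cluster is reached from its own block. Hence $\rho=n$.

Suppose that $k'\le k$ signals and $m$ links give generic identifiability. Fix a $\theta$ at which the rank condition holds, and evaluate all rows there. Call the signals and links entering a node its *inputs*. Each source has at least one input. Call a node *rich* if it is a source with at least two inputs, or another node with at least one. There are at most $k'+m-n$ rich nodes.

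A node that is neither rich nor in a cluster has exactly one incoming edge. Starting at $u\in\mathcal O$, follow these edges backwards until a signal, a rich node or a cluster node is reached, and call that vertex $o(u)$. If $u$ is rich, then $o(u)=u$. The walk cannot close a cycle, since the strictly proper loop gain would force $t_u=0$. Thus

$$t_u=\gamma_ut_{o(u)}$$

for a scalar $\gamma_u$. Since $\alpha\ge2$, any two elements of $\mathcal O$ lie in a common set $\mathcal P_x$. Their rows are independent, so $o$ is injective.

Suppose that $x=o(u)$ is a cluster node that is not rich. Then $\gamma_u$ is strictly proper, and there are two cases.

*Case 1: $u$ is not in the block of $x$.* Then $u$ is in the block of another node $x'$ of the same cluster. Both $u$ and $x$ belong to $\mathcal P_{x'}$, which contradicts $t_u=\gamma_ut_x$.

*Case 2: $u$ is in the block of $x$.* Since $x$ has no input,

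$$t_u=\gamma_u\sum_{i\in\mathcal P_x}G_{xi}t_i .$$

As $1-\gamma_uG_{xu}\ne0$, this is a nontrivial dependency among the rows of $\mathcal P_x$, again a contradiction.

So $o$ maps $\mathcal O$ injectively into the signals and the rich nodes. Hence $\tau\le k'+(k'+m-n)$, which gives $m\ge(n-k)+(\tau-k)$. Together with Lemma 2, this proves the first claim.

For the second, let $d$ of the sources each receive their own noise signal, with fixed unit gain. In the rank condition these act as excitation signals. The new network has $\rho=n-d$, and the first claim with $k=d$ gives $\mu(0)\ge(n-d)+(\tau-d)$. ∎

Theorem 1.1 guarantees an exchange for $h$ links whenever more than $d^{1+1/h}$ signals are present. This exponent is optimal for every $h$.

**Proposition 1.** For every $h\ge1$ and infinitely many $d$, there is a noise-free network with only parametrized modules such that

$$\rho>d^{1+1/h}/6\qquad\text{and}\qquad\mu(k)\ge(h+1)(\rho-k)\quad\text{for all }k\le\rho.$$

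*Proof.* Let $s\ge3$ be prime, and let $M=1+s+\dots+s^h$. The projective space of dimension $h+1$ over $\mathbb F_s$ has $sM+1$ points and equally many hyperplanes, each with $M$ points. Its non-incidence graph is regular, so there is a bijection $y\mapsto\Pi_y$ from points to hyperplanes with $y\notin\Pi_y$.

For each point $y$, take a source $u_y$ and a node $x_y$ with

$$\mathcal P_{x_y}=\{u_z,x_z:z\in\Pi_y\}.$$

Then $d=2M$, and without links all sources must be excited.

To see that this suffices, fix $y$. The $M$ sets $\Pi_z\setminus\Pi_y$, $z\in\Pi_y$, are distinct affine hyperplanes with $s^h$ points each. Any two of them together contain at least $2s^h-s^{h-1}\ge M$ points. By Hall's theorem they have distinct representatives. So the nodes $x_z$ in $\mathcal P_{x_y}$ are reached from distinct sources outside $\mathcal P_{x_y}$, and (3) holds. Hence $\rho=sM+1$. Since $M\le(s+1)^h$, we obtain $d^{1+1/h}\le4(s+1)M<6\rho$.

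Any $h+1$ points lie in a hyperplane, so any $h+1$ nodes lie in a common set $\mathcal P_{x_y}$. Their rows must therefore be independent. An unexcited source with at most $h$ links has its row in the span of the rows of at most $h$ other nodes. So every unexcited source needs at least $h+1$ links. ∎

Finally, the one-for-one rate relies on feedback, even if the original network has none.

**Proposition 2.** For all $n\ge d$, there is a noise-free acyclic network with $\rho=n$ in which generic identifiability with $k$ signals requires at least $d(n-k)$ links if the network is to remain acyclic.

*Proof.* Take $n$ sources. For every set of $d$ sources, add a sink with parametrized modules from these sources and nonzero fixed modules from all other sources. Then $\rho=n$, and identifiability requires the rows of any $d$ sources to be independent.

A link from a sink to a source closes a cycle. So an unexcited source can receive links from other sources only, and by the independence requirement it needs at least $d$ of them. ∎

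## VII. Example

For $d=3$ and $n=\tau=4$, the network of Theorem 3 has ten nodes. There are sources $1,2,3,4$, and for each pair $i<j$ a node $x_{ij}$ that is fed by $i$ and $j$. These six nodes form three loops,

$$x_{12}\leftrightarrow x_{34},\qquad x_{13}\leftrightarrow x_{24},\qquad x_{14}\leftrightarrow x_{23}.$$

With all four sources excited, the regressor space of $x_{12}$ covers exactly

$$\{r_1,\ r_2,\ 1,\ 2,\ x_{12},\ x_{34}\},$$

and the other five spaces follow by symmetry. Every pair consisting of a signal and a node is covered, and by Theorem 3 one link cannot replace a signal.

On the other hand, no space covers $\{r_4,1,2\}$. By Lemma 3, the links $1\to4$ and $2\to4$ replace $r_4$. For instance, $\mathcal P_{x_{34}}=\{3,4,x_{12}\}$ is then reached by the paths

$$r_3\to3,\qquad r_1\to1\to4,\qquad r_2\to2\to x_{12}.$$

Hence $\mu(4)=0$, $\mu(3)=2$ and $\mu(2)=\infty$. By Theorem 2, no network with $d=3$ forces a deviation from the one-for-one rate while more than four signals remain.

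## VIII. Conclusion

In a fully measured network with strictly proper modules of unknown order, one added fixed module is worth exactly one excitation signal as long as at least $\lfloor(d+1)^2/4\rfloor$ signals remain, and this threshold is sharp. Going down to $d$ signals, or to none when the noise has rank at least $d$, takes $d^2/4+O(d^{3/2})$ further modules in the worst case. The exact worst case for $(k+1)^2\le\tau d$ remains open.

The exchange saves external signals but not actuators, since the links drive the node that was excited before. The results concern identifiability only. The effect of the link gains on the variance of the estimates is not addressed.
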